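# Blow-Up Times as Minimax Detection Delays for Sparse Gain Changes in Hawkes Networks with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential detection of a sparse change in a large Hawkes network. At an unknown time, at least $s$ of the $D$ nodes, at unknown locations, multiply their incoming influences by unknown bounded factors of at least $\rho>1$. The pre-change network is known and stable, has bounded degree and finitely many local types, and every node lies on a feedback loop. The kernel is bounded, positive and nonincreasing. Let $s=D^{\beta+o(1)}$, let the required average run length $\gamma\gg\log^2D$ satisfy $\log\gamma=D^{a+o(1)}$, and suppose that $p=(1-a)/(1-\beta)\in(1,2)$. For Gaussian streams the optimal delay in this range is of order $\log D$. We prove that for Hawkes networks the minimax delay over randomized rules converges to the blow-up time of an explicit nonlinear Volterra equation. This time is finite when $p$ exceeds a critical value $p_c$, so the delay stays bounded as the network and the run length grow. For $p<p_c$ the delay is of order $\log D$. In the bounded phase, the limit under Pollak's criterion is strictly smaller than the limit under Lorden's.

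## 1 Introduction

Hawkes processes (Hawkes, 1971) describe event data in which each event raises the rate of later events. On a network they are a standard model for spike trains, earthquakes and infections. A basic monitoring task is to detect a change in the influences between nodes quickly, while keeping false alarms rare.

Our motivation is the neuronal problem of Wang et al. (2021). A change of population code involves a small subset of a large network, and the observer does not know which subset. Those authors construct a recursive CUSUM procedure for a specified post-change influence matrix, bound its run length, and conjecture its delay. Their experiments show that it can fail when the location of the change is misspecified. This raises the question of how quickly any procedure can react when the location is unknown.

For independent streams this question has been studied closely. Xie and Siegmund (2013) introduced mixture procedures. Chan (2017) found the optimal delay for a Gaussian mean shift, extending the detection boundary of Ingster (1997) and Donoho and Jin (2004); see also Gong et al. (2024). There are three domains: immediate detection, delay of order $\log D$, and polynomial delay. For point processes, El Karoui et al. (2017) proved optimality of CUSUM for a known proportional change of intensity, under a criterion that counts events. Li et al. (2017) proposed generalized likelihood ratio procedures for Hawkes networks. Mossel and Sridhar (2026) and Linkerhägner et al. (2026) study the different problem of recovering the network.

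In this paper we show that feedback creates a further phase inside Chan's logarithmic domain. We consider gain changes, which scale rows of the influence matrix, under Assumptions 1 and 2 below. A feedback loop can produce a burst of order $\log D$ events in bounded time with probability only polynomially small in $D$. Among polynomially many affected nodes, such bursts do occur, and they can reveal the change long before a typical affected node does. We obtain three results.

1. Throughout the logarithmic domain, the minimax delay converges to the possibly infinite blow-up time of a Volterra equation. The nodes may interact, and the affected set may be scattered or clustered.
2. An algebraic system that does not involve the kernel or the base intensity separates bounded delay from delay of order $\log D$.
3. In the bounded phase, the criteria of Lorden (1971) and Pollak (1985) have different limits, whose ratio can be arbitrarily large. In the classical theory they agree to first order (Lai, 1998).

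Several ingredients have precedents. Heavy-tailed likelihood ratios are known to help in static sparse testing (Cai et al., 2011; Cai and Wu, 2014). Moment explosions governed by Volterra equations occur in finance (Gerhold et al., 2019). Our procedure uses the stochastic declustering of Zhuang et al. (2002), and our lower bound develops the change-of-measure arguments of Lai (1998) and Chan (2017).

Section 2 introduces the model. Section 3 gives the problem, the procedure and the theorems. Section 4 solves an example, and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Network Point Processes

The process starts empty at time $0$. Before the change, node $i\in[D]$ has intensity $\mu+z_i(t)$, where $\mu>0$ and
$$
z_i(t)=\sum_{j}\alpha_{ij}\int_{[0,t)}\varphi(t-r)\,dN^j_r .
$$
Here $\alpha_{ij}\ge0$ is the influence of $j$ on $i$. Distances refer to the undirected graph joining $i$ and $j$ when $\alpha_{ij}+\alpha_{ji}>0$. The ball of radius $R$ around $i$ is $B_R(i)$.

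**Assumption 1.** The kernel $\varphi$ is a bounded, strictly positive, nonincreasing probability density on $[0,\infty)$. It is zero on negative arguments.

**Assumption 2.** There is a fixed countable, locally finite, weighted directed graph $G$ with the following properties.

- Its automorphism group has finitely many orbits, with a set $O$ of representatives.
- Its row and column sums are at most $\bar\alpha<1$.
- Every vertex lies on a directed cycle. A self-loop counts as a cycle.
- Each node of the $D$-node network has a type $o\in O$, and the proportion of each type is bounded away from zero. For every $R$ and all large $D$, the $R$-ball around every node of type $o$ is isomorphic to $B_R(o)\subset G$ as a rooted weighted graph.

Examples with suitable weights include disjoint copies of a finite network, periodic lattices on growing tori, and regular graphs of growing girth. We write $\alpha_{\min}$ for the smallest positive weight. Positive constants $c,C$ do not depend on $D$ and may change between lines.

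### 2.2 Clusters and Likelihood Ratios

We use the cluster representation of Hawkes and Oakes (1974). Immigrants arrive at each node at rate $\mu$. An event at node $j$ and time $u$ independently produces a Poisson process of children at node $k$ with intensity $\alpha_{kj}\varphi(r-u)$. An event and its descendants form a cluster.

Fix a window $(0,t]$ and a bounded gain vector $\sigma=(\sigma_k)$ with $\sigma_k\ge1$. Put $\sigma_k(r)=\sigma_k$ for $r>0$ and $\sigma_k(r)=1$ otherwise. Let $P^\sigma_{j,u}$ be the law, up to time $t$, of a cluster rooted at $(j,u)$ when births at $k$ occur at $\sigma_k(r)$ times the usual rate. Write $P_{j,u}$ when $\sigma\equiv1$.

The cluster size is dominated by a Yule process and so has a geometric tail. The likelihood ratio is
$$
\Lambda=\frac{dP^\sigma_{j,u}}{dP_{j,u}}=\prod_k\sigma_k^{\,n_k}e^{-(\sigma_k-1)Z_k}. \tag{2.1}
$$
Here $n_k$ counts the non-root events at $k$ in the window, and $Z_k$ is the integral over the window of the cluster's contribution to $z_k$.

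For $q,x\ge1$ let $c_q(x)=x^q-1-q(x-1)$. This is nonnegative and nondecreasing in both variables, and strictly increasing in $q$ when $x>1$. For $u\le t$ define
$$
(\Psi_q f)_j(u)=\sum_k\alpha_{kj}\int_u^t\varphi(r-u)\Big[\sigma_k(r)^q\big(e^{f_k(r)}-1\big)+c_q(\sigma_k(r))\Big]dr. \tag{2.2}
$$

**Lemma 2.1.** *The equation $f=\Psi_qf$ has a minimal solution with values in $[0,\infty]$, and*
$$
e^{f_j(u)}=E_{j,u}\Lambda^q=E^{\sigma^q}_{j,u}\exp\Big(\sum_kc_q(\sigma_k)Z_k\Big).
$$
*The solution is nondecreasing in $q$ and $\sigma$, and under enlargement of the window or of the set of nodes. If $F\ge0$ satisfies $\Psi_qF\le F$ on $[0,t]$, or on $(-\infty,t]$, then $f\le F$ there.*

We call such an $F$ a supersolution, and we call $q$ the order.

## 3 Proposed Detection Framework

### 3.1 Problem Set-up

Fix $1<\rho\le\bar\rho<\infty$. After an unknown change-point $\kappa\ge0$, node $i$ has intensity $\mu+g_iz_i(t)$. The unknown gain vector belongs to
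$$
\Gamma_s=\big\{g\in[1,\bar\rho]^D:\ g_i\ge\rho\text{ for at least }s\text{ nodes}\big\}.
$$
Thus the influence matrix $A$ becomes $\mathrm{diag}(g)A$, which need not be stable. Unlike Wang et al. (2021), we do not erase the history at $\kappa$. Erasing it would alter all $D$ nodes, so the change would no longer be sparse.

Write $\mathbb P^g_\kappa$ for this law and $\mathbb P_\infty$ for the law without a change. A detection rule is a stopping time $T$ of the filtration $\mathcal F_t$ generated by the events and by independent random numbers that the rule draws. The minimax delays of Lorden and Pollak are
$$
\Delta_{\rm L}=\inf_T\sup_{g\in\Gamma_s}\sup_{\kappa}\operatorname*{ess\,sup}\mathbb E^g_\kappa[(T-\kappa)^+\mid\mathcal F_\kappa],\qquad
\Delta_{\rm P}=\inf_T\sup_{g\in\Gamma_s}\sup_{\kappa}\mathbb E^g_\kappa[T-\kappa\mid T>\kappa].
$$
Both infima are over rules with average run length (ARL) $\mathbb E_\infty T\ge\gamma$. Clearly $\Delta_{\rm P}\le\Delta_{\rm L}$.

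We let $D\to\infty$ with
$$
s=D^{\beta+o(1)},\qquad \log\gamma=D^{a+o(1)},\qquad \gamma/\log^2D\to\infty,\qquad 0\le a<\beta<1, \tag{3.1}
$$
and set
$$
p=\frac{1-a}{1-\beta}>1 .
$$
Run lengths polynomial in $D$ correspond to $a=0$. Chan's logarithmic domain is $1<p<2$.

### 3.2 Two Blow-Up Times

For $o\in O$, take $\sigma_o=\rho$ and $\sigma_k=1$ at all other vertices of $G$. Let $f$ be the minimal solution of $f=\Psi_pf$ with window $(0,t]$. Put $J_{\rm L}=[0,t]$ and $J_{\rm P}=(-\infty,t]$. For $\bullet\in\{{\rm L},{\rm P}\}$ define
$$
t^o_\bullet(p)=\sup\Big\{t:\ \sup_{j}\sup_{u\in J_\bullet}f_j(u)<\infty\Big\},\qquad t_\bullet(p)=\max_{o\in O}t^o_\bullet(p). \tag{3.2}
$$
Thus $t_{\rm L}$ concerns clusters born after the change. The time $t_{\rm P}$ also admits clusters already in progress.

The time-independent version of the equation is
$$
x_j=\sum_k\alpha_{kj}\big[\sigma_k^p(e^{x_k}-1)+c_p(\sigma_k)\big]. \tag{3.3}
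$$
Let $p_c$ be the supremum of the $p\ge1$ for which (3.3) has a bounded nonnegative solution for some $o\in O$. It depends only on $G$ and $\rho$.

### 3.3 A Burst-Counting Procedure

Fix a target $t'>t_\bullet(p)$. Appendix C constructs finitely many *templates* for each type of node. A template is a set of large clusters, confined to a ball of fixed radius, that is much more likely after the change than before it.

**Algorithm 1.**

1. When an event occurs at node $k$ and time $r$, label it an immigrant with probability $\mu/(\mu+z_k(r))$. Otherwise choose an earlier event $(j,u)$ as its parent, with probability proportional to $\alpha_{kj}\varphi(r-u)$.
2. For each $\tau\in D^{-1}\mathbb N$, wait until time $\tau+t'$. Count the reconstructed clusters that match a template placed at some node and shifted to the window $(\tau,\tau+t']$.
3. Stop when this count is at least $b=\lceil\log\gamma+2\log D\rceil$.

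For Pollak's criterion we run both versions of the algorithm, together with an independent alarm clock during an initial period.

### 3.4 Performance

**Theorem 3.1 (Exact minimax delays).** *Under Assumptions 1 and 2 and (3.1), if $1<p<2$, then*
$$
\Delta_{\rm L}\to t_{\rm L}(p),\qquad \Delta_{\rm P}\to t_{\rm P}(p),
$$
*where the limits lie in $(0,\infty]$.*

**Theorem 3.2 (Phases).** *Under Assumptions 1 and 2 and (3.1):*

1. *If $p>p_c$, then $0<t_{\rm P}(p)<t_{\rm L}(p)<\infty$.*
2. *If $p<\min(p_c,2)$, then $c\log D\le\Delta_{\rm P}\le\Delta_{\rm L}\le C\log D$ for large $D$.*
3. *If $p>2$, then $\Delta_{\rm L}\to0$ and $\Delta_{\rm P}\to0$.*

The bounded phase is therefore $p_c<p<2$. The gap between its two limits has a simple source. Under Pollak's criterion, some affected nodes are already bursting when the change occurs. Lorden's criterion includes histories in which the affected nodes are quiet. This fits the interpretation of Lorden's criterion as allowing a change that depends on the data (Moustakides, 2008).

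## 4 An Explicit Example

Consider independent self-exciting nodes with influence $\alpha\in(0,1)$ and kernel $\varphi(x)=\omega e^{-\omega x}$. Put
$$
\psi(x)=x-1-\log x,\qquad h(y)=\alpha\rho^p(e^y-1)+\alpha c_p(\rho)-y,
$$
and let $y_\alpha$ be the positive root of $\alpha(e^y-1)=y$.

**Corollary 4.1.** *In this example, $p_c=\psi(\alpha)/(\psi(\alpha)-\psi(\rho\alpha))$ if $\rho\alpha<1$, and $p_c=1$ otherwise. Under (3.1) with $p_c<p<2$,*
$$
\Delta_{\rm L}\to\frac1\omega\int_0^\infty\frac{dy}{h(y)},\qquad
\Delta_{\rm P}\to\frac1\omega\int_0^{y_\alpha}\frac{dy}{h(y)} .
$$
*For fixed $\rho$ and $p\in(1,2)$, the ratio of the first limit to the second tends to infinity as $\alpha\uparrow1$.*

*Proof.* Equation (3.3) is $h(x)=0$. For $p>1$ with $\alpha\rho^p\ge1$, we have $h\ge\alpha c_p(\rho)>0$ on $[0,\infty)$, so there is no root. This covers the case $\rho\alpha\ge1$.

If $\rho\alpha<1$, the minimum of $h$ over $\mathbb R$ is $(p-1)\psi(\alpha)-p\psi(\rho\alpha)$, attained at $-\log(\alpha\rho^p)$. This minimum increases with $p$ and is already positive when the minimizer reaches zero. This gives $p_c$.

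The Volterra equation reads $-f'=\omega h(f)$ on $(0,t)$, with $f(t)=0$. On $(-\infty,0)$ it reads $-f'=\omega(\alpha(e^f-1)-f)$, and the solution is bounded exactly when $f(0)\le y_\alpha$. Separating variables gives both integrals. As $\alpha\uparrow1$ we have $y_\alpha\to0$, so the second integral vanishes while the first stays bounded below. ∎

For instance, suppose that the influence rises from $0.4$ to $0.8$ and that $\gamma$ is polynomial in $D$. The delay is bounded as soon as $\beta>\psi(0.8)/\psi(0.4)\approx0.073$. For a fixed Gaussian mean shift, the corresponding threshold is $\beta=1/2$.

## 5 Conclusion and Discussions

For sparse gain changes in networks satisfying Assumptions 1 and 2, we have identified the limiting minimax delay for $1<p<2$. It is the time at which the $p$-th moment of a cluster likelihood ratio ceases to be bounded. This produces a phase of bounded delay in which the two classical criteria disagree.

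The results are asymptotic. The relevant bursts have size of order $\log D$, so convergence may be slow, and the templates are designed for the proof rather than tuned for practice. We have not determined the limit at $p=2$ or the constant in the logarithmic phase. Changes that alter a node's incoming weights in different proportions also remain open.

## Appendix A. Properties of the Volterra Equation

*Proof of Lemma 2.1.* By (2.1), $\Lambda^q$ equals $\exp(\sum_kc_q(\sigma_k)Z_k)$ times the likelihood ratio for the gains $\sigma^q$. This gives the second equality.

Let $f^{(n)}$ be the logarithm of the last expectation when only the first $n$ generations contribute to the $Z_k$. The exponential formula for the Poisson process of children gives $f^{(0)}=0$ and $f^{(n+1)}=\Psi_qf^{(n)}$. The operator is monotone, so the iterates increase to the minimal solution and stay below every supersolution. The monotonicity assertions hold for each iterate. ∎

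From now on $c_q=c_q(\rho)$.

**Lemma A.1.** *Fix $o\in O$ and $p>1$.*

*(a) We have $t^o_{\rm P}>0$. If (3.3) has a bounded nonnegative solution, then $t^o_{\rm P}=t^o_{\rm L}=\infty$. Otherwise $t^o_{\rm P}<t^o_{\rm L}<\infty$.*

*(b) If $t<t^o_\bullet(p)$, then the solution of some order $q>p$ is bounded on $J_\bullet$.*

*Proof.* (a) Fix $\eta>0$ such that
$$
\vartheta:=\bar\alpha(e^\eta-1)/\eta<1. \tag{A.1}
$$
Then $\Psi_p\eta\le\vartheta\eta+Ct$. So the constant $\eta$ is a supersolution for small $t$, and $t^o_{\rm P}>0$. A bounded solution of (3.3) is a supersolution for every $t$.

We need a doubling property. Suppose $f_j\ge M$ on $[u,u+1/M]$, and choose $j'$ with $\alpha_{jj'}>0$. If $M$ is at least a constant $M_0\ge1$, then
$$
f_{j'}\ge\alpha_{\min}\varphi(2)(e^M-1)/M\ge2M\quad\text{on }[u-1/(2M),u].
$$
By iteration, $f$ is unbounded on $[u-1/M,u]$.

On $[0,t]$ we have $f_j(u)=F_j(t-u)$, where $F$ is nondecreasing and does not depend on $t$. By monotone convergence, $F(\infty)$ solves (3.3). If (3.3) has no bounded solution, some $F_j$ eventually exceeds $M_0$. Doubling then gives $t^o_{\rm L}<\infty$.

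In that case $\sup_jF_j(t)\to\infty$ as $t\uparrow t^o_{\rm L}$. To see this, suppose that $F$ were bounded on $[0,t^o_{\rm L})$. This interval would then contribute at most a constant $M'$ to the equation for $F$. Extending $F$ by the value $M'+1$ over a short further interval would give a bounded supersolution, which is a contradiction.

Finally, (2.2) gives $f_j(u)\ge f_j(0)\varphi(t+1)/\varphi(0)$ for $u\in[-1,0]$. For some $t<t^o_{\rm L}$ and some $j$, this exceeds $M_0$. Doubling gives $t^o_{\rm P}\le t$.

(b) Take $\delta>0$ with $t+2\delta<t^o_\bullet(p)$. Let $v$ be the solution of order $p$ for the window $(-\delta,t+\delta]$. It is bounded on $J_\bullet$. With $\Psi$ referring to the window $(0,t]$, for $u\in J_\bullet$,
$$
v_j(u)-(\Psi_pv)_j(u)\ge c_p\alpha_{oj}\Big(\int_{-\delta}^0+\int_t^{t+\delta}\Big)\varphi(r-u)\,dr\ge c\,\alpha_{oj}\int_0^t\varphi(r-u)\,dr .
$$
For $u\le-\delta$, the last step uses the first integral and the monotonicity of $\varphi$. For $u>-\delta$, the second integral is at least $\delta\varphi(t+2\delta)$.

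Since $v$ is bounded, $\Psi_qv-\Psi_pv$ is at most $o(1)\,\alpha_{oj}\int_0^t\varphi(r-u)dr$ as $q\downarrow p$. Hence $v$ is a supersolution for some $q>p$. ∎

Part (a) proves Theorem 3.2(1).

## Appendix B. Proof of the Lower Bounds

Let $\mathcal G_t$ be $\mathcal F_t$ enlarged by the true parent of each event up to $t$. Write $\mathbb P^S_\kappa$ for the change with gain $\rho$ on $S$ and gain $1$ elsewhere. On $\mathcal G_{\kappa+t}$ its density with respect to $\mathbb P_\infty$ is $\prod_{i\in S}\Lambda_i$, where
$$
\Lambda_i=\rho^{n_i}e^{-(\rho-1)Z_i},\qquad Z_i=\int_\kappa^{\kappa+t}z_i(r)\,dr .
$$
Here $n_i$ counts the non-immigrant events at $i$ in $(\kappa,\kappa+t]$.

The first lemma passes from one changed vertex of $G$ to many simultaneous changes in the finite network.

**Lemma B.1.** *Fix $o$, $\bullet$, orders $1<q<q_2$, and $K<\infty$. The following holds for large $D$, uniformly over all $t$ for which the solution of order $q_2$ is at most $K$ on $J_\bullet$. There is a set $\mathcal C$ of at least $cD$ nodes, and there are nonnegative increasing functions $W_i(\kappa)$ of the past events viewed from $\kappa$, such that*
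$$
\mathbb E^S_\kappa[\Lambda_i^{q-1}\mid\mathcal G_\kappa]\le e^{W_i(\kappa)}\qquad(i\in S\subset\mathcal C).
$$
*For all $\kappa$ we have $\mathbb E_\infty W_i(\kappa)\le C(1+t)$. If $\bullet={\rm P}$, we also have $\mathbb E_\infty e^{W_i(\kappa)}\le e^{C(1+t)}$.*

*Proof. Step 1: decay.* Fix $q_1\in(q,q_2)$, and let $v$ be the solution of order $q_1$ on $G$. With $u^-=\max(-u,0)$,
$$
E_{j,u}|\log\Lambda|\le C\,E_{j,u}Z_o\le C\sum_{n\ge\max(1,\,\mathrm{dist}(j,o))}\bar\alpha^n\int_{u^-}^\infty\varphi^{*n}(r)\,dr .
$$
This tends to zero as $\mathrm{dist}(j,o)+u^-\to\infty$. Since $E_{j,u}\Lambda^{q_2}\le e^K$, uniform integrability gives $v_j(u)\to0$ on $J_\bullet$ in the same limit, uniformly in $t$.

*Step 2: a supersolution.* Take $\eta,\vartheta$ from (A.1). Choose $w\in(0,1)$, and then $\eta_0\in(0,\eta)$, such that
$$
c_q+(1-w)(\rho^q-1)(e^\eta-1)\le wc_{q_1},\qquad e^{\eta_0}-1\le(1-w)(1-\vartheta)\eta .
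$$
Choose $R\ge1$ such that $v\le\eta_0$ at distance $R$ or more from $o$. Let $\mathcal C_0$ be a maximal set of type-$o$ nodes at mutual distances greater than $2R+2$. Degrees are bounded, so $|\mathcal C_0|\ge cD$.

Let $\Psi$ now refer to the finite network with gain $\rho$ on all of $\mathcal C_0$. Let $U$ be a copy of $v$ on each ball $B_R(i)$, $i\in\mathcal C_0$, and zero elsewhere. Inside the balls, $\Psi_{q_1}U\le U$. Outside them, $\Psi_{q_1}U\le e^{\eta_0}-1$. Put $F=wU+(1-w)\eta$. Convexity of the exponential and the choices above give
$$
\Psi_qF\le w\Psi_{q_1}U+(1-w)\vartheta\eta\le F .
$$

*Step 3: summability.* Write $\|f\|_1=\sum_j\int_{J_\bullet}f_j$. The function $F$ is bounded, and it is at most $\eta$ outside a set of node–time measure $C|\mathcal C_0|(1+t)$. The bound on row sums therefore gives
$$
\|\Psi_qf\|_1\le\vartheta\|f\|_1+C|\mathcal C_0|(1+t)\qquad(0\le f\le F).
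$$
Iterating from zero, the minimal solution $\bar f$ satisfies $\|e^{\bar f}-1\|_1\le C|\mathcal C_0|(1+t)$.

Let $\bar E$ refer to gain $\rho^q$ on $\mathcal C_0$ during the window. Put $x^i_j(u)=\bar E_{j,u}e^{c_qZ_i}-1$. The function $e^x-1$ is superadditive on $[0,\infty)$, so Lemma 2.1 gives $\sum_{i\in\mathcal C_0}x^i\le e^{\bar f}-1$. Hence $\|x^i\|_1\le C(1+t)$ for at least half of the nodes of $\mathcal C_0$. These nodes form $\mathcal C$.

*Step 4: conditioning on the past.* As in Lemma 2.1, $\mathbb E^S_\kappa[\Lambda_i^{q-1}\mid\mathcal G_\kappa]$ is the conditional mean of $e^{c_qZ_i}$ with gain $\rho^q$ at $i$ and gain $\rho$ on $S\setminus\{i\}$. Raising gains only adds events. So this is at most $\bar E[e^{c_qZ_i}\mid\mathcal G_\kappa]=:e^{W_i(\kappa)}$.

Let $\zeta_k(r)$ be the contribution to $z_k(\kappa+r)$ from events up to $\kappa$. The Poisson exponential formula gives
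$$
W_i(\kappa)=\sum_k\int_0^t\big(\mu+\rho^{q1\{k\in\mathcal C_0\}}\zeta_k(r)\big)x^i_k(r)\,dr+c_q\int_0^t\zeta_i(r)\,dr .
$$
This is increasing in the past events. Since $\mathbb E_\infty\zeta_k(r)\le\mu/(1-\bar\alpha)$, its mean is at most $C(1+t)$. Applying the exponential formula to all immigrants gives
$$
\mathbb E_\infty e^{W_i(\kappa)}=\exp\Big(\mu\sum_j\int_{-\kappa}^tx^i_j(u)\,du\Big),
$$
which proves the last assertion. ∎

The next lemma controls the histories on which a rule has not yet stopped. For a bounded stopping time $T$ write
$$
\langle X\rangle=\frac{1}{\mathbb E_\infty T}\,\mathbb E_\infty\int_0^TX_\kappa\,d\kappa .
$$

**Lemma B.2.** *If $X_\kappa$ is a fixed nonnegative increasing function of the past events viewed from $\kappa$, then $\langle X\rangle\le\sup_\kappa\mathbb E_\infty X_\kappa$.*

*Proof.* Let $T\le H$ and $m(\kappa)=\mathbb E_\infty X_\kappa$. We may assume that $m$ is bounded. The clusters of immigrants arriving after $T$ form a copy of the process started empty, independent of $\mathcal G_T$. Therefore
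$$
\mathbb E_\infty\int_T^HX_\kappa\, d\kappa\ge\mathbb E_\infty\int_0^{H-T}m .
$$
Subtracting from $\int_0^Hm$ gives $\mathbb E_\infty\int_0^TX_\kappa d\kappa\le\mathbb E_\infty\int_{H-T}^Hm\le(\sup m)\,\mathbb E_\infty T$. ∎

*Proof of the lower bounds in Theorem 3.1.* Fix $t<t_\bullet(p)$. By Lemma A.1(b), Lemma B.1 applies for some $o$ and some $q\in(p,2)$. Suppose that, for infinitely many $D$, a rule with ARL at least $\gamma$ has delay at most $(1-\xi)t$, where $\xi>0$ is fixed. Truncating $T$ does not increase either delay. We may thus assume that $T$ is bounded and $\mathbb E_\infty T\ge\gamma/2$.

For Pollak's criterion set $\mathcal C_\kappa=\mathcal C$. For Lorden's criterion use the $\mathcal F_\kappa$-measurable set of quiet nodes
$$
\mathcal C_\kappa=\{i\in\mathcal C:W_i(\kappa)\le4C(1+t)\},
$$
with $C$ from Lemma B.1. Let $V_\kappa=\{|\mathcal C_\kappa|\ge|\mathcal C|/2\}$. In both cases, Lemma B.2 and Markov's inequality give
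$$
\langle1_V\rangle\ge\tfrac12,\qquad\Big\langle\sum_{i\in\mathcal C_\kappa}e^{W_i(\kappa)}\Big\rangle\le De^{4C(1+t)}. \tag{B.1}
$$

At time $\kappa$, form $S$ by including each node of $\mathcal C_\kappa$ independently with probability $\varepsilon=4s/|\mathcal C|$. The resulting mixture $\mathbb Q_\kappa$ has density
$$
M=\prod_{i\in\mathcal C_\kappa}(1-\varepsilon+\varepsilon\Lambda_i)
$$
on $\mathcal G_{\kappa+t}$. Under $\mathbb P^S_\kappa$, the product over $i\notin S$ is itself a likelihood ratio, so its conditional mean is one. For $i\in S$ we use $\log(1+y)\le y^{q-1}/(q-1)$, which holds because $q\le2$. Applying Markov's inequality to the two parts gives
$$
\mathbb Q_\kappa(M>\gamma^{1/2}\mid\mathcal G_\kappa)\le\gamma^{-1/4}+\frac{4\varepsilon^q}{(q-1)\log\gamma}\sum_{i\in\mathcal C_\kappa}e^{W_i(\kappa)}. \tag{B.2}
$$

On $V_\kappa$ we have $|S|\ge s$ with probability $1-o(1)$. The delay bound and Markov's inequality imply the first inequality below. For Lorden's criterion they are applied conditionally on $\mathcal F_\kappa$.
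$$
\begin{aligned}
(\xi-o(1))\,\mathbb P_\infty(T>\kappa,V_\kappa)&\le\mathbb Q_\kappa(\kappa<T\le\kappa+t)\\
&\le\gamma^{1/2}\,\mathbb P_\infty(\kappa<T\le\kappa+t)+\mathbb Q_\kappa(T>\kappa,\,M>\gamma^{1/2}).
\end{aligned}
$$
Integrate over $\kappa$ and divide by $\mathbb E_\infty T$. Note that $\int_0^\infty\mathbb P_\infty(\kappa<T\le\kappa+t)d\kappa\le t$ and $D\varepsilon^q/\log\gamma=D^{-(q-p)(1-\beta)+o(1)}$. By (B.1) and (B.2),
$$
\xi/2-o(1)\le2t\gamma^{-1/2}+\gamma^{-1/4}+D^{-(q-p)(1-\beta)+o(1)}e^{4C(1+t)}. \tag{B.3}
$$
The right side tends to zero, which is a contradiction. Hence $\liminf\Delta_\bullet\ge t_\bullet(p)$. ∎

*Proof of the lower bound in Theorem 3.2(2).* For some $o$ and some order $q_2>p$, system (3.3) has a bounded solution. It bounds the solution of order $q_2$ on $J_{\rm P}$ for every $t$. Thus the derivation of (B.3) applies with constants independent of $t$. Its right side tends to zero for $t=c\log D$ with $c$ small. ∎

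## Appendix C. Proof of the Upper Bounds in Theorem 3.1

Suppose $t_\bullet(p)<\infty$. Fix $t>t_\bullet(p)$ and $\delta\in(0,1)$, and put $t'=t+2\delta$. For a set $B$ of nodes, the *$B$-part* of a cluster consists of the events whose entire line of descent from the root lies in $B$. It is a cluster of the network restricted to $B$.

### C.1 Construction of the Templates

**Lemma C.1.** *For each $o\in O$ there are a ball $B=B_R(o)$, a vertex $j\in B$ and a time $u\le t$, with $u\ge0$ if $\bullet={\rm L}$, such that the following holds. For every $\sigma\in[1,\bar\rho]^B$ with $\sigma_o\ge\rho$, there are $\varepsilon_\sigma>0$ and sets $\mathcal E_{\sigma,D}$ of $B$-parts, observed up to $t'$, with*
$$
P_{j,r}(\mathcal E_{\sigma,D})\le D^{a-1-\varepsilon_\sigma},\qquad P^\sigma_{j,r}(\mathcal E_{\sigma,D})\ge D^{a-\beta+\varepsilon_\sigma}
$$
*for all $r\in(u,u+\delta/2]$ and large $D$. The window here is $(0,t']$.*

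*Proof. Step 1: feedback produces many subclusters at exponential cost.* Consider any $j$ and $u$, and any ball $B$ containing a shortest directed cycle through $j$. The length $l$ of this cycle is bounded uniformly in $j$. Call an event a *starter* if it occurs at $j$ during $I=(u+\delta,u+2\delta]$ and its parent belongs to the $B$-part and was born by time $u+\delta$. We claim that
$$
P^\sigma_{j,r}(\text{exactly }n\text{ starters})\ge c_*^{\,n}\qquad(n\ge1), \tag{C.1}
$$
where $c_*>0$ does not depend on $j,u,r,B$ or $\sigma$.

Consider the event that, by time $u+\delta$, the $B$-part has exactly $nl$ non-root events, all after $u+\delta/2$, visiting the nodes of the cycle in cyclic order. The $k$-th of these has intensity at least $\alpha_{\min}\varphi(\delta)k/l$. The total integrated intensity is at most $\bar\rho(nl+1)$. Integrating over the ordered event times, the probability is at least
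$$
\big(\alpha_{\min}\varphi(\delta)\delta/(2l)\big)^{nl}e^{-\bar\rho(nl+1)} .
$$
Given such a configuration, the number of starters is Poisson with mean between $cn$ and $Cn$. It equals $n$ with probability at least $c^n$. This proves (C.1).

Given the $B$-part up to $u+\delta$ and the number of starters, their times are independent. Their density is within a factor $C_*=\bar\rho\varphi(0)/\varphi(2\delta)$ of the uniform density on $I$. The starters then generate independent subclusters. These statements hold both with and without the gains.

*Step 2: one subcluster with a large moment.* Choose $M$ with
$$
\log M>(2p-1)\log C_*-p\log c_* .
$$
Since $t>t^o_\bullet(p)$, there are $j$ and $u\in J_\bullet$ with $f_j(u)>\log M$. By monotone convergence, this remains true for the network restricted to a sufficiently large ball $B$. We take $B$ to contain a shortest cycle through $j$.

For $x\in(\delta,2\delta]$, the window $(0,t']$ contains $(x,t+x]$. By Lemma 2.1, a $B$-part rooted at $(j,u+x)$ therefore has $E\Lambda^p>M$ for every admissible $\sigma$.

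Let $\nu$ and $\nu^\sigma=\Lambda\nu$ be the two laws of such a $B$-part with root time uniform on $I$. Choose $K$ such that
$$
M':=\int\Lambda^p1\{|\log\Lambda|\le K\}\,d\nu>M .
$$
Let $\ell$ be the mean of $\log\Lambda$ under the probability measure $\pi=\Lambda^p1\{|\log\Lambda|\le K\}\nu/M'$. Let $\mathcal A_n$ be the set of $n$-tuples of $B$-parts for which every $|\log\Lambda_k|\le K$ and $|\sum_k\log\Lambda_k-n\ell|\le n^{2/3}$. Chebyshev's inequality gives $\pi^{\otimes n}(\mathcal A_n)\to1$. Hence
$$
\nu^{\otimes n}(\mathcal A_n)=e^{n(\log M'-p\ell)+o(n)},\qquad(\nu^\sigma)^{\otimes n}(\mathcal A_n)=e^{n(\log M'-(p-1)\ell)+o(n)} .
$$

*Step 3: the template.* Consider the event that there are exactly $n$ starters and that their $B$-parts form a tuple in $\mathcal A_n$. By Step 1, its probability is at most $e^{-nI_0+o(n)}$ without gains and at least $e^{-nI_1+o(n)}$ with gains $\sigma$, where
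$$
I_0=p\ell-\log M'-\log C_*,\qquad I_1=(p-1)\ell-\log M'+\log C_*-\log c_* .
$$
Since probabilities are at most one, $I_1\ge0$. The choice of $M$ gives $(p-1)I_0>pI_1$. So $I_0>0$ and
$$
\frac{I_1}{I_0}<\frac{p-1}{p}=\frac{\beta-a}{1-a}.
$$
Pick $y>0$ with $yI_0>1-a$ and $yI_1<\beta-a$, and take $n=\lceil y\log D\rceil$. ∎

### C.2 The Reconstructed Clusters

Under $\mathbb P_\infty$, the labelled process from Algorithm 1 has the same intensities as the true branching process. Its clusters therefore form a Poisson process.

Under $\mathbb P^g_\kappa$, every labelled intensity at node $k$ after $\kappa$, including immigration, is multiplied by
$$
\chi_k(z_k)=\frac{\mu+g_kz_k}{\mu+z_k}\in[1,g_k].
$$
This factor increases with $z_k$. It makes the clusters dependent, which we handle by a coupling.

Build an *upper* Poisson cluster process in which the multiplier after $\kappa$ is $g_k$, and give its events independent uniform marks. Go through the events in time order and keep all those up to $\kappa$. Keep a later event at node $k$ if its parent, when it has one, was kept and its mark is at most $\chi_k(z_k)/g_k$. Here $z_k$ is computed from the kept events. The kept process has the law of the labelled process.

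Immigrants before $\kappa$, and later immigrants with mark at most $1/g_k$, are always kept. These *sure* immigrants arrive at rate $\mu$.

Call the $B$-part of a sure immigrant *safe* if each of its non-root events passes the test when $z_k$ is computed from that $B$-part alone. Since $\chi_k$ is increasing, a safe $B$-part is kept entirely, whatever the other clusters do. Safety depends only on the cluster and its marks, so safe $B$-parts arise independently.

Fix $o$ and $\sigma$ as in Lemma C.1. Given a $B$-part, the probability that it is safe is at least $e^{-Y}$, where
$$
Y=\sum_{\text{non-root events}}y(z),\qquad y(z)=\frac{(\bar\rho-1)\mu}{\mu+z},
$$
and $z$ is the input that the event receives from the $B$-part.

For each $\theta>0$, the function $z(e^{\theta y(z)}-1)$ is bounded. Under $P^\sigma_{j,r}$ the event intensities are at most $\bar\rho z$, on finitely many nodes and over a bounded time interval. The exponential supermartingale thus gives $E^\sigma_{j,r}e^{\theta Y}\le C_\theta$ for every $\theta$. The cluster size also has a geometric tail. So there is $K_0$ such that, for large $D$, outside an event of probability $2D^{-2}$,
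$$
Y\le\tfrac14\varepsilon_\sigma\log D,\qquad\text{size}\le K_0\log D. \tag{C.2}
$$

Now shift the window to $(\tau,\tau+t']$, and suppose that
$$
\tau\ge\kappa,\qquad\text{and either }\bullet={\rm L}\ \text{ or }\ \tau<\kappa+1/D. \tag{C.3}
$$
Suppose also that the true gains on $B$ are within $\epsilon$ of $\sigma$. By the likelihood formula, the law of an upper $B$-part has density at least $\exp(-C(\epsilon+1/D)\cdot\text{size})$ with respect to the shifted law $P^\sigma_{j,r}$. If $\epsilon=\epsilon(\sigma)$ is small, this is at least $D^{-\varepsilon_\sigma/4}$ on (C.2). Hence a sure immigrant at $j$ in the prescribed time interval has a safe $B$-part in $\mathcal E_{\sigma,D}$ with probability at least
$$
\tfrac12D^{a-\beta+\varepsilon_\sigma/2}. \tag{C.4}
$$

The admissible vectors $\sigma$ form a compact set, so finitely many of these neighborhoods cover it. The corresponding sets $\mathcal E_{\sigma,D}$, for all $o\in O$, are the templates. Let $\varepsilon_0$ be the smallest of their exponents $\varepsilon_\sigma$.

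We place the templates at each node using a fixed isomorphism of balls. A cluster *matches* if its root has the prescribed node and time interval and its $B$-part lies in the template. Let $u_0\ge0$ bound the numbers $-u$ from Lemma C.1, with $u_0=0$ for $\bullet={\rm L}$. The algorithm uses only the windows with $\tau\ge u_0$.

### C.3 Run Length and Delay

*False alarms.* Under $\mathbb P_\infty$, the count in one window is Poisson with mean at most $CD^{a-\varepsilon_0}=o(b)$. It reaches $b$ with probability at most $e^{-b}\le1/(\gamma D^2)$. There are $D$ windows per unit time. By a union bound, the algorithm has ARL at least $c\gamma D$, and so does the minimum of its two versions.

*Detection in one window.* At least $s$ nodes have gain at least $\rho$. Degrees are bounded, so at least $cs$ of them have distinct template roots $j$. Under (C.3), the bound (C.4) shows that the count dominates a Poisson variable with mean at least
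$$
c\,s\,D^{a-\beta+\varepsilon_0/2}=D^{a+\varepsilon_0/2+o(1)} .
$$
Since $b=D^{a+o(1)}$, this variable reaches $b$ with probability $1-o(1)$, uniformly in $g$, $\kappa$ and $\tau$. It depends only on upper clusters born after $\tau-u_0$.

*Lorden's criterion.* Let $T_{\rm L}$ be the algorithm with $\bullet={\rm L}$, so that $u_0=0$. From any time after the change, and given any past, it stops within $t'+1/D$ with probability $1-o(1)$. Its conditional expected remaining time is therefore at most $t'+o(1)$. Letting $t'\downarrow t_{\rm L}(p)$ gives $\limsup\Delta_{\rm L}\le t_{\rm L}(p)$.

*Pollak's criterion.* By Lemma A.1(a), $t_{\rm P}(p)<\infty$ implies $t_{\rm L}(p)<\infty$. Let $T_0$ be the minimum of the algorithm with $\bullet={\rm P}$ and a rule $T_{\rm L}$ with some fixed finite target.

Let $\kappa\ge u_0$. Under $\mathbb P_\infty$, the absence of an alarm in given windows is a decreasing event of the Poisson process of clusters. Decreasing events of a Poisson process are positively correlated, by the Harris–FKG inequality (Last and Penrose, 2017). Hence
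$$
\mathbb P_\infty(T_0>\kappa)\ge(1-o(1))\,\mathbb P_\infty(T_0>\kappa-u_0).
$$
The Poisson variable for the first window with $\tau\ge\kappa$ is independent of $\{T_0>\kappa-u_0\}$. So this window raises an alarm with probability $1-o(1)$, even conditionally on $T_0>\kappa$. If it does not, $T_{\rm L}$ stops in bounded expected further time. Thus
$$
\mathbb E^g_\kappa[T_0-\kappa\mid T_0>\kappa]\le t'+o(1).
$$

To cover $\kappa<u_0$, also stop when an independent clock rings. The clock has hazard rate $H$ on $[0,u_0+1]$ and rate zero afterwards. For $\kappa<u_0$ the conditional delay is then at most $1/H+Ce^{-H}$, which is below $t'$ for a large constant $H$. The clock does not increase the delay for later $\kappa$. The ARL is still at least $ce^{-H(u_0+1)}\gamma D\ge\gamma$.

Letting $t'\downarrow t_{\rm P}(p)$ completes the proof of Theorem 3.1. ∎

## Appendix D. Proof of the Upper Bounds in Theorem 3.2

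Fix $\delta\in(0,1]$ and divide time into blocks of length $x$. Let $Y_j$ count the reconstructed immigrants at node $j$ in a block that have a child within time $\delta$. Under $\mathbb P_\infty$, the $Y_j$ are independent Poisson variables with known means $xm_j\le x\mu$.

For a block after the change, use the coupling of Section C.2. Consider a sure immigrant at $j$ and its children born within time $\delta$. A child at $k$ is certainly kept if its mark is at most $\chi_k(\alpha_{kj}\varphi(1))/g_k$. Such children arise at no less than the pre-change rate, and at $1+c$ times that rate or more if $g_k\ge\rho$.

So, given the past, the $Y_j$ dominate independent Poisson variables with means $xm_j+xc_\delta1\{j\in S'\}$. Here $c_\delta>0$, and $S'$ is the set of nodes that influence some node of gain at least $\rho$. We have $|S'|\ge c's$ for a constant $c'>0$.

*Part (2).* Take $\delta=1$ and $x=K\log D$. Flag node $j$ when $Y_j>x(m_j+c_\delta/2)$, and stop when a block has $b$ flags. For large $K$, a flag has probability at most $D^{-2}$ under $\mathbb P_\infty$. A block therefore raises a false alarm with probability at most $D^{-b}$, and the ARL exceeds $\gamma$.

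After the change, each node of $S'$ is flagged with probability $1-o(1)$, and $b=o(s)$. Each block thus raises an alarm with conditional probability $1-o(1)$. Hence $\Delta_{\rm L}\le C\log D$.

*Part (3).* Take $x=\delta$, and stop when $\sum_j(Y_j-xm_j)\ge xc_\delta c's/2$. By Poisson tail bounds, both error probabilities in a block are at most $e^{-cs^2/D}$. The condition $p>2$ means that $2\beta-1>a$, so $s^2/D\gg\log\gamma$. The ARL therefore exceeds $\gamma$, and the delay is at most $3\delta+o(1)$. Since $\delta$ is arbitrary, $\Delta_{\rm L}\to0$. ∎
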